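# Match-Length Entropy Estimation for Ergodic Sources: Integrable Doeblin Times and the Admissible Number of Matches

Claude

*Autonomous unpublished manuscript*

**Abstract –** We study entropy estimators that average $k$ consecutive longest match-lengths into a window of length $n$, for stationary ergodic finite-alphabet sources of positive entropy. Kontoyiannis, Algoet, Suhov and Wyner proved consistency for $k=n$ under a Doeblin condition, and asked how $k$ may grow with $n$. Their condition bounds the time $\rho$ over which the source can be predicted from its past. We show that $E\rho<\infty$ suffices, for all $k$ at once and with no mixing assumption, and that no condition on $\rho$ is needed when $k=O(\log n)$. These two statements are jointly optimal. Given any nonincreasing, nonsummable bound on the tail of $\rho$, and any sequence $k_n$ that is not $O(\log n)$, some weak Bernoulli source obeys the bound and makes the estimator inconsistent. We also find the critical power of $\log n$ for the class of sources with a given polynomial bound on the lower deviations of the conditional information.

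**Index Terms –** Entropy rate, match-length, Doeblin condition, sliding window, maximal inequality.

## I. Introduction

The entropy rate of an ergodic process can be recovered from the lengths of the repeats in one realization. This fact, which came out of the analysis of the Lempel-Ziv algorithms, underlies several widely used entropy estimators.

By a *source* we mean a stationary ergodic process $\{X_i\}_{i\in\mathbf Z}$ with a finite alphabet $\mathcal A$ and entropy rate $H>0$. We write $T$ for the shift and $X_i^j$ for $(X_i,\dots,X_j)$, and we use binary logarithms. Put
$$L_n=1+\max\{0\le l\le n:\ X_0^{l-1}=X_{-j}^{-j+l-1}\text{ for some } l\le j\le n\},\qquad \Lambda_i^n=L_n\circ T^i .$$
The theorem of Wyner and Ziv [15] and Ornstein and Weiss [11], in the form [7, eq. (1)], states that every source satisfies
$$\frac{L_n}{\log n}\to\frac1H\quad\text{a.s.}\tag{1}$$
The sliding-window estimate of $H$ [3] is the reciprocal of
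$$S_{k,n}=\frac1k\sum_{i=1}^k\frac{\Lambda_i^n}{\log n}.$$

A few very long matches can dominate such an average. Shields [13] showed that the related estimator of Grassberger [5] is consistent for Markov chains but not for all ergodic processes. Kontoyiannis and Suhov [8] and Quas [12] proved it consistent under a Doeblin condition (DC): for some $r_0\ge1$ and $\beta_0<1$, and every $a\in\mathcal A$,
$$P\{X_0=a\mid X_{-\infty}^{-r_0}\}\le\beta_0\quad\text{a.s.}$$
Kontoyiannis, Algoet, Suhov and Wyner [7, Theorem 1] obtained the limits (a)–(c) below under (DC). They left open the problem of finding the most general joint growth of $k$ and $n$ for which $S_{k,n}$ is consistent. Gao, Kontoyiannis and Bienenstock [4, Theorem 2.1] showed that the growth is immaterial under a Doeblin condition. They dispensed with that condition only for a different estimator, which averages the reciprocals $(\log n)/\Lambda_i^n$.

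Here we let the hypothesis and the number of matches vary together. Fix any $\beta\in(1/2,1)$ and define
$$\pi_r=\max_{w\in\mathcal A^r}P\{X_0^{r-1}=w\mid X_{-\infty}^{-1}\},\qquad \rho=\inf\{r\ge1:\ \pi_r\le\beta\}.$$
The variable $\pi_r$ is the chance of guessing the next $r$ symbols from the past, and it is nonincreasing in $r$. We call $\rho$ the *Doeblin time*.

**Theorem 1.** *For every source and every constant $C\ge1$,*
$$\max_{1\le k\le C\log n}\Big|S_{k,n}-\frac1H\Big|\to0\quad\text{a.s.}\tag{2}$$
*Moreover,*
$$\sup_{k\ge1}\Big|S_{k,n}-\frac1H\Big|\to0\quad\text{a.s.},\tag{3}$$
*and the three averages*
$$(a)\ \ \frac1n\sum_{i=1}^n\frac{\Lambda_i^n}{\log n},\qquad (b)\ \ \frac1n\sum_{i=2}^n\frac{\Lambda_i^i}{\log i},\qquad (c)\ \ \frac1n\sum_{i=1}^n\frac{\Lambda_i^i}{\log n}$$
*tend to $1/H$ a.s. and in $L^1$, whenever the source satisfies the*

**Integrable Doeblin Condition (IDC):** $\quad E\rho<\infty$.

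Neither half of Theorem 1 can be extended, even by a trade against the other.

**Theorem 2.** *Let $a_1\ge a_2\ge\dots\ge0$ satisfy $\sum_r a_r=\infty$, and let $k_n$ be positive integers with $\limsup_n k_n/\log n=\infty$. There is a binary weak Bernoulli source with $H\ge1/2$ and $P\{\rho>r\}\le a_r$ for all $r\ge1$, for which $S_{k_n,n}$ and the averages (a), (b), (c) all tend to infinity a.s. along a nonrandom subsequence.*

Together the two theorems give the following answer to the problem in [7].

**Corollary.** *Let $a_r\ge0$ be nonincreasing, and let $k_n$ be any positive integers. Then $S_{k_n,n}\to1/H$ for every source with $P\{\rho>r\}\le a_r$, $r\ge1$, if and only if*
$$\sum_r a_r<\infty\qquad\text{or}\qquad k_n=O(\log n).$$
*This holds both for almost sure convergence and for convergence in probability. In particular, $S_{k_n,n}$ is consistent for all sources if and only if $k_n=O(\log n)$.*

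**Remarks:**

*1. Comparison with (DC).* Every source has $\rho<\infty$ a.s. Indeed,
$$\beta P\{\rho>r\}\le P\{P(X_0^{r-1}\mid X_{-\infty}^{-1})>\beta\},$$
and the right side vanishes in the limit because $-r^{-1}\log P(X_0^{r-1}\mid X_{-\infty}^{-1})\to H$ by the ergodic theorem. Under (DC) the chain rule gives $\pi_{mr_0}\le\beta_0^m$, so $\rho$ is bounded. It is also bounded under the finite energy condition of Shields [14]. Theorem 1 replaces boundedness by a first moment.

*2. Natural language.* Dębowski [2] pointed out that (DC) keeps the longest repeat in $X_1^n$ of order $\log n$, whereas in texts it is observed to grow roughly like $(\log n)^3$. Section II shows that (IDC) allows such repeats, and that it does not imply mixing.

*3. Scope.* The Corollary concerns classes of sources. We do not claim that (IDC) is necessary for an individual source. Information other than the tail of $\rho$ can permit intermediate values of $k$, such as the choice $k\approx(\log n)^2$ recommended in [4]. Section V gives exact results of that kind.

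*4. Method.* The plan of dominating $L_n/\log n$ and then arguing as in Maker's ergodic theorem [10] is taken from [7]. We add two steps. First, only match-lengths up to $\sqrt{k\log n}$ have to be dominated. Second, a maximal inequality removes the predictable stretches of the source at a cost that is paid once, and not for each of the $n$ positions in the window. Counterexamples based on rare long repeats go back to Shields [13]. In ours, the repeated blocks contain regularly spaced random bits, which control $\rho$.

*5. Overlaps.* In [4] the lag $j$ in the definition of $L_n$ ranges over $1\le j\le n$. This variant also satisfies (1), see [4, eq. (2)], and it has properties (P1)–(P3) of Section III. Our consistency proofs use nothing else about $L_n$. The variant is at least as large as $L_n$, so the counterexamples apply to it too. Section VI uses it to treat Grassberger's estimator under (IDC).

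## II. Applications to Intermittent Sources

It is observed in [7], following a suggestion of Ziv, that memoryless noise enforces (DC). For (IDC) the noise need only be present from time to time.

Let $\{(W_i,\xi_i)\}$ be a stationary ergodic process in $\{0,1\}^2$, and let $\{U_i\}$ be independent fair bits, independent of that process. Set
$$X_i=W_i+\xi_iU_i \pmod 2,\qquad N_r=\xi_0+\dots+\xi_{r-1}.$$
Then $\{X_i\}$ is stationary and ergodic. If $\mathcal G$ is the $\sigma$-field generated by $W$, $\xi$ and $X_{-\infty}^{-1}$, then
$$P\{X_0^{r-1}=w\mid\mathcal G\}\le2^{-N_r}\quad\text{for all }w.\tag{4}$$

**Lemma 1.** *This process has $H\ge P\{\xi_0=1\}$ and $P\{\rho>r\}\le P\{N_r=0\}/(2\beta-1)$.*

*Proof:* We have $H\ge H(X_0\mid\mathcal G)=P\{\xi_0=1\}$. By (4), $\pi_r\le\frac12+\frac12P\{N_r=0\mid X_{-\infty}^{-1}\}$. Markov's inequality now bounds $P\{\pi_r>\beta\}$. ∎

Let $V_0<V_1<\cdots$ be the times $i\ge0$ with $\xi_i=1$. By Lemma 1, (IDC) holds whenever $EV_0<\infty$, whatever the signal $W$.

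We call $\{X_i\}$ a *renewal source* if $W\equiv0$ and $\xi$ is a stationary renewal process. Its gaps $\tau_j=V_j-V_{j-1}$ are independent copies of a variable $\tau$ with finite mean, and
$$P\{V_0=v\}=P\{\tau>v\}/E\tau,\qquad v\ge0.\tag{5}$$
Such a source satisfies (IDC) as soon as $E\tau^2<\infty$. By contrast, (DC) makes long runs of zeros exponentially unlikely, and so requires $\tau$ to have an exponential tail. The choice $P\{\tau>l\}=\exp(-l^{1/3})$ satisfies (IDC) and produces runs of order $(\log n)^3$ in $X_1^n$. If $\tau$ is always even, then ones occur only at even distances and the source is not mixing.

## III. Proof of Theorem 1

We use three standard properties of match-lengths, each immediate from the definition.

**(P1)** $L_n$ is nondecreasing in $n$, and $L_n\le n+1$.

**(P2)** $\Lambda_{i+1}^n\ge\Lambda_i^n-1$.

**(P3)** If $L_n>l$, then there is a lag $1\le j\le n$ with $X_i=X_{i-j}$ for $0\le i<l$. In particular, $X_0^{l-1}$ is one of at most $n$ words determined by $X_{-\infty}^{-1}$.

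We also use the maximal ergodic inequality [9]: if $R$ preserves $P$, $f\ge0$ and $t>0$, then
$$P\Big\{\sup_{m\ge1}\frac1m\sum_{i=0}^{m-1}f\circ R^i>t\Big\}\le\frac{Ef}{t}.\tag{6}$$

Both halves of Theorem 1 come from one criterion. For $K_n\equiv\infty$ its hypothesis is that of [7, Theorem 1′].

**Theorem 1′.** *Let $K_n\in\{1,2,\dots\}\cup\{\infty\}$ be any sequence. If a source satisfies*
$$E\Big\{\sup_{n\ge2}\frac{L_n}{\log n}\,\mathbf 1\{L_n^2\le K_n\log n\}\Big\}<\infty,\tag{7}$$
*then, with $k$ ranging over positive integers,*
$$\sup_{k\le K_n}\ \frac1k\sum_{i=1}^k\Big|\frac{\Lambda_i^n}{\log n}-\frac1H\Big|\to0\quad\text{a.s.}\tag{8}$$

Under (IDC) the indicator in (7) can be dropped.

**Lemma 2.** *Let $c=1+10/\log(1/\beta)$. For every source and every integer $r\ge1$,*
$$P\Big\{\sup_{n\ge2}\frac{L_n}{\log n}>cr\Big\}\le2P\{\rho>r\}+r^{-3}.\tag{9}$$
*Consequently $E\{\sup_{n\ge2}L_n/\log n\}\le3c\,E\rho$.*

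*Proof of Theorem 1′:* Let $D=\max\{4,4/H\}$. Replacing $K_n$ by $\max\{K_n,\lceil D^2\log n\rceil\}$ adds to the supremum in (7) only terms bounded by $\sqrt{D^2+1}$. We may therefore assume that
$$\ell_n:=\sqrt{K_n\log n}\ \ge\ D\log n .$$
Define
$$f_n=\begin{cases}|L_n/\log n-1/H|&\text{if }L_n\le\ell_n,\\ 1/H&\text{if }L_n>\ell_n,\end{cases}$$
and
$$F_n=\sup_{m\ge n}f_m,\qquad M_n=\sup_{k\ge1}\frac1k\sum_{i=1}^kF_n\circ T^i .$$
By (1), $f_n\to0$ a.s., and by (7), $F_2$ is integrable. Hence $EF_n\to0$, and (6) shows that $M_n\to0$ in probability. Since $M_n$ is nonincreasing, $M_n\to0$ a.s.

If $\Lambda_i^n\le\ell_n$ for all $1\le i\le K_n$, the left side of (8) is at most $M_n$. This is automatic when $K_n=\infty$. It thus suffices to show, for finite $K_n$, that
$$\Lambda_i^n>\ell_n\ \text{ for some }1\le i\le K_n\quad\Longrightarrow\quad M_n\ge\min\Big\{\frac1{2H},\frac1{32}\Big\}.\tag{10}$$
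Note first that if $\ell_n/2<\Lambda_j^n\le\ell_n$, then
$$f_n\circ T^j\ \ge\ \frac{\ell_n}{2\log n}-\frac1H\ \ge\ \frac{\ell_n}{4\log n}\ \ge\ \frac1H.\tag{11}$$
Take $i$ as in (10) and consider the positions $i\le j<i+K_n$. They all lie in $[1,2K_n]$.

Suppose that $\Lambda_j^n>\ell_n/2$ at all of these positions. Then $f_n\circ T^j\ge1/H$ at each of them, so $M_n\ge1/(2H)$.

Otherwise $\Lambda_j^n$ passes, within this range, from a value above $\ell_n$ to a value at most $\ell_n/2$. By (P2) it takes every integer value in $(\ell_n/2,\ell_n]$ on the way. There are at least $\ell_n/2-1\ge\ell_n/4$ such values. By (11),
$$2K_nM_n\ \ge\ \frac{\ell_n}4\cdot\frac{\ell_n}{4\log n}=\frac{K_n}{16}.$$
This proves (10). ∎

*Proof of Lemma 2:* Fix $r$. For $u\ge0$, let block $u$ consist of the positions $ur,\dots,ur+r-1$. Call it *good* if $\rho\circ T^{ur}\le r$, an event determined by $X_{-\infty}^{ur-1}$. Let $G$ be the event that, for every $m\ge1$, at least half of the blocks $0,\dots,m-1$ are good. By (6) with $R=T^r$,
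$$P(G^c)\le2P\{\rho>r\}.$$

Fix a lag $j\ge1$, and let $B_u$ be the event that $X_i=X_{i-j}$ throughout block $u$. Given $X_{-\infty}^{ur-1}$, this event prescribes a single word for the block (recursively, if $j<r$). Its conditional probability is therefore at most $\beta$ if the block is good. Successive conditioning gives
$$E\prod_{u=0}^{m-1}\beta^{-\mathbf 1\{u\text{ is good}\}}\,\mathbf 1_{B_u}\le1 .$$
On $G\cap B_0\cap\dots\cap B_{m-1}$ the product is at least $\beta^{-m/2}$, so this event has probability at most $\beta^{m/2}$. Summing over $j\le n$ and using (P3), we obtain
$$P(G\cap\{L_n>mr\})\le n\beta^{m/2}.$$

For $n\ge2$ take $m=\lceil(c-1)\log n\rceil\le c\log n$. Then $\beta^{m/2}\le n^{-5}$, and so
$$P(G\cap\{L_n>cr\log n\})\le n^{-4}.$$
By (P1) this event is empty unless $n\ge r$. Since $\sum_{n\ge\max\{r,2\}}n^{-4}\le r^{-3}$, inequality (9) follows. Summing over $r$ bounds the expectation of the supremum by
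$$c\Big(1+2(E\rho-1)+\sum_{r\ge1}r^{-3}\Big)\le3c\,E\rho.\qquad∎$$

*Proof of Theorem 1:* For $K_n=\lfloor C\log n\rfloor$, the supremum in (7) is at most $\sqrt C$. This gives (2).

Under (IDC), Lemma 2 gives (7) with $K_n\equiv\infty$, and (3) follows. The remaining assertions follow from this domination as in [7], and we include the short argument. Now $f_n=|L_n/\log n-1/H|$ and $Ef_n\to0$. Thus (a) converges a.s. by (3), and in $L^1$ by stationarity.

Let $\Delta_n=n^{-1}\sum_{i=2}^nf_i\circ T^i$. Then $E\Delta_n\to0$. Also $\limsup_n\Delta_n\le M_m$ for every $m$, so $\Delta_n\to0$ a.s. The average (b) is within $\Delta_n$ of $(n-1)/(nH)$. The average (c) is within $\Delta_n+2/n$ of $\log(n!)/(Hn\log n)$. Both of these constants tend to $1/H$. ∎

## IV. Proof of Theorem 2

The source will be $X_i=\xi_iU_i$, as in Section II. The process $\xi$ contains stretches in which only every $\lambda$th symbol is a one. Such a stretch produces a new random bit every $\lambda$ steps. If it holds about $\frac12\log n$ bits, however, it usually has a complete copy in a window of length $n$, and gives matches of order $\lambda\log n$.

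### A. Parameters

Put $b_r=(\beta-\frac12)\min\{a_r,1/r\}$. This sequence is nonincreasing and tends to zero. By Cauchy condensation $\sum_rb_r=\infty$, since $\sum_j\min\{2^ja_{2^j},1\}=\infty$. Define a probability distribution by $p_1=1-b_1$ and $p_\lambda=b_{\lambda-1}-b_\lambda$ for $\lambda\ge2$. Then
$$p_1\ge\tfrac12,\qquad \sum_{\lambda>r}p_\lambda=b_r,\qquad\sum_\lambda\lambda p_\lambda=\infty .$$
Choose $1=\lambda_0<\lambda_1<\cdots$ so that the sets $I_s=\{\lambda_{s-1}<\lambda\le\lambda_s:\ p_\lambda>0\}$ satisfy
$$\sum_{\lambda\in I_s}\lambda p_\lambda\ge s,\qquad b_{\lambda_s}\le2^{-s}.\tag{12}$$
Let $\eta_s=\min_{\lambda\in I_s}p_\lambda/\lambda\in(0,1]$.

Next we choose integers $4\le n_1<n_2<\cdots$. Write
$$t_s=\lfloor\tfrac12\log n_s\rfloor,\qquad m_s=\lfloor n_s/2\rfloor,\qquad\mathcal K_s=\{k_{n_s},\ n_s-m_s\}.$$
For $s\ge2$ we require $t_s$ to exceed $t_{s-1}$ and both elements of $\mathcal K_{s-1}$. For all $s$ we require
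$$\frac{64\lambda_st_s}{\eta_sk}\le2^{-s}\quad(k\in\mathcal K_s),\qquad\frac{64\lambda_st_s2^{t_s}}{\eta_sm_s}\le2^{-s}.\tag{13}$$
These requirements are met by taking $n_s$ far enough along a subsequence on which $k_n/\log n\to\infty$.

### B. The Source

A *packet* of type 1 is the single symbol 1, and has length $d_1=1$. A packet of type $\lambda\in I_s$ consists of $t_s$ copies of the word $10^{\lambda-1}$, and has length $d_\lambda=\lambda t_s$. Define $\mu\in[1,2]$ by $1/\mu=\sum_\lambda p_\lambda/d_\lambda$.

Let $\xi$ be the stationary concatenation of independent packets whose types have probabilities $q_\lambda=\mu p_\lambda/d_\lambda$. The mean packet length is $\mu$, and a given site lies in a packet of type $\lambda$ with probability $p_\lambda$.

The current type, the position within the packet and the bit $U_i$ form a stationary, irreducible, aperiodic Markov chain with countably many states. Such a chain is absolutely regular [1, Theorem 3.2], so $X_i=\xi_iU_i$ is weak Bernoulli.

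Every packet begins with a one, so $r$ consecutive zeros of $\xi$ must lie in a packet of type greater than $r$. Hence $P\{N_r=0\}\le b_r$. Lemma 1 gives $P\{\rho>r\}\le a_r$ and $H\ge p_1\ge1/2$.

### C. Divergence

Fix $s$ and $k\in\mathcal K_s$, and write $t,m,\eta$ for $t_s,m_s,\eta_s$. We claim that
$$P\Big\{\sum_{i=1}^k\Lambda_i^{m}<\frac{skt}{128}\Big\}\le5\cdot2^{-s}.\tag{14}$$

Packets of type at most $\lambda_s$ have length at most $d=\lambda_st$, and $d\le k/128$ by (13). Let $J=\lfloor k/8\rfloor\ge k/16$. The first $J$ packets that begin at positive times will be called *selected*. Their types are independent with law $q$. A packet with type in $I_s$ is *new* if no packet of the same type, carrying the same $X$-word, begins in the $m$ sites before it. We exclude four events.

1. *A packet of type greater than $\lambda_s$ meets $[0,k]$.* Its length exceeds $k$, so it contains $0$ or $k$. By (12) the probability is at most $2\cdot2^{-s}$.

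2. *The selected packets of type at most $\lambda_s$ have total length greater than $k/2$.* This total has mean at most $J\mu\le k/4$ and variance at most $Jd\mu\le kd/4$. By Chebyshev's inequality and (13), the probability is at most $4d/k\le2^{-s}$.

3. *For some $\lambda\in I_s$, fewer than $Jq_\lambda/2$ selected packets have type $\lambda$.* Since $q_\lambda\ge p_\lambda/(\lambda t)\ge\eta/t$, Chebyshev's inequality bounds the probability by $\sum_{\lambda\in I_s}4/(Jq_\lambda)\le64\lambda_st/(\eta k)\le2^{-s}$.

4. *More than $k\eta/(64t)$ new packets begin in $[1,k]$.* Each type in $I_s$ can carry $2^t$ words, so at most $\lambda_s2^t$ new packets begin in any $m$ consecutive sites. By stationarity, the expected number beginning in $[1,k]$ is at most $k\lambda_s2^t/m$. By Markov's inequality and (13), the probability is at most $2^{-s}$.

Suppose none of these events occurs. The first selected packet begins by time $d$. Inductively, every selected packet begins by time $d+k/2\le k$, hence has type at most $\lambda_s$, and hence also ends by time $d+k/2$. So all selected packets lie in $[1,k]$.

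For each $\lambda\in I_s$, the number of selected packets of type $\lambda$ that are not new is at least
$$\frac{kp_\lambda}{32\lambda t}-\frac{k\eta}{64t}\ \ge\ \frac{kp_\lambda}{64\lambda t}.$$
Each of them repeats a disjoint earlier packet, at a lag between $\lambda t$ and $m$. The values of $\Lambda_i^m$ at its sites are therefore at least $\lambda t,\lambda t-1,\dots,1$, and add up to at least $(\lambda t)^2/2$. By (12),
$$\sum_{i=1}^k\Lambda_i^m\ \ge\ \sum_{\lambda\in I_s}\frac{kp_\lambda}{64\lambda t}\cdot\frac{(\lambda t)^2}2\ \ge\ \frac{skt}{128}.$$
This proves (14).

Apply (14) to the positions $1\le i\le k_{n_s}$ and, by stationarity, to the positions $m_s<i\le n_s$. By (P1), $\Lambda_i^{n_s}\ge\Lambda_i^{m_s}$ for all $i$, and $\Lambda_i^i\ge\Lambda_i^{m_s}$ for $i>m_s$. The Borel-Cantelli lemma shows that a.s., for all large $s$, each of the four averages at $n=n_s$ is at least $st_s/(256\log n_s)$. This tends to infinity. ∎

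## V. Polylogarithmic Numbers of Matches

For $h>0$ let
$$\delta_h(l)=P\{P(X_0^{l-1}\mid X_{-\infty}^{-1})>2^{-hl}\}.$$
Every source has $\delta_h(l)\to0$ for $h<H$. Under (DC), $\delta_h(l)=0$ for small $h$ and large $l$. A polynomial rate leads to a critical number of matches between the two regimes of Theorem 1.

Throughout this section,
$$\theta>1,\qquad k_n=\lfloor(\log n)^\theta\rfloor,\qquad \kappa=\frac{\theta-1}{\theta+1}.$$

**Theorem 3.** *Let $0<\gamma<1$, and consider the sources with $\delta_h(l)=O(l^{-\gamma})$ for some $h>0$. If $\theta<(1+\gamma)/(1-\gamma)$, then each of them satisfies $\max_{k\le k_n}|S_{k,n}-1/H|\to0$ a.s. If $\theta\ge(1+\gamma)/(1-\gamma)$, then one of them has $\limsup_nS_{k_n,n}=\infty$ a.s.*

For renewal sources, condition (7) with $K_n=k_n$ turns out to be necessary as well as sufficient, source by source.

**Proposition.** *A renewal source with $E\tau^{2\theta/(\theta+1)}<\infty$ satisfies (7) with $K_n=k_n$, so $S_{k_n,n}\to1/H$ a.s. If this moment is infinite, then $\limsup_nS_{k_n,n}=\infty$ a.s.*

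For the choice $\theta=2$ of [4], the two conditions are $\gamma>1/3$ and $E\tau^{4/3}<\infty$. In both proofs we use the implication
$$L_n^2\le k_n\log n\quad\Longrightarrow\quad L_n^{1-\kappa}\le\log n.\tag{15}$$

*Proof of the Proposition:* The exponent of the moment is $1+\kappa$. Suppose the moment is finite, and let $m(n)=\lceil4\log n\rceil\le5\log n$. By (P3) and (4), $P\{L_n>V_{m(n)}\}\le n2^{-m(n)}\le n^{-3}$. By (P1), the variable $\sum_{n\ge2}L_n\mathbf 1\{L_n>V_{m(n)}\}$ is therefore integrable.

If instead $L_n\le V_{m(n)}$ and $L_n^2\le k_n\log n$, then $\min\{L_n,V_0\}\le V_0^\kappa L_n^{1-\kappa}$ and (15) give
$$\frac{L_n}{\log n}\le\frac{\min\{L_n,V_0\}}{\log n}+\frac{V_{m(n)}-V_0}{\log n}\le V_0^\kappa+5\sup_{m\ge1}\frac{\tau_1+\dots+\tau_m}{m}.$$
The first term is integrable by (5). The second lies in $L^{1+\kappa}$, because the ergodic maximal operator is bounded on $L^p$ for $p>1$ [9]. Thus (7) holds.

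Suppose now that $E\tau^{1+\kappa}=\infty$. By the second Borel-Cantelli lemma, $\limsup_j\tau_j/j^{1/(1+\kappa)}=\infty$ a.s. Let $n=n(j)$ be the least integer with $k_n\ge V_j$. By the strong law, $k_n\sim jE\tau$ and
$$k_n\log n\sim(jE\tau)^{1+1/\theta}=(jE\tau)^{2/(1+\kappa)}.$$
Put $u=\lfloor(\tau_j-1)/3\rfloor$, so that $u\le k_n\le n$ for large $j$. The $j$th gap contains $3u$ consecutive zeros inside $[1,k_n]$, and each of the middle $u$ has $\Lambda_i^n\ge u$. Hence $S_{k_n,n}\ge u^2/(k_n\log n)$, which is a.s. unbounded in $j$. ∎

*Proof of Theorem 3:* The condition $\theta<(1+\gamma)/(1-\gamma)$ is equivalent to $\kappa<\gamma$. Assume it holds. By (P3), as in the counting argument of [6],
$$P\{L_n>l\}\le\delta_h(l)+n2^{-hl}.$$
Let $A_l$ be the event that $L_n>l$ for some $n\le2^{hl/2}$. By (P1), $P(A_l)\le\delta_h(l)+2^{-hl/2}=O(l^{-\gamma})$.

Suppose that $L_n>(1+4/h)\log n$ and $L_n^2\le k_n\log n$. Take the power of two $l$ with $l<L_n\le2l$. Then $\log n\le hl/2$, so $A_l$ occurs. Also $L_n/\log n\le(2l)^\kappa$ by (15). The expectation in (7) is therefore at most
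$$1+\frac4h+\sum_{j\ge0}2^{(j+1)\kappa}P(A_{2^j})<\infty,$$
and Theorem 1′ applies.

For $\kappa\ge\gamma$, take the renewal source with $P\{\tau\ge l\}=l^{-1-\gamma}$. It has $E\tau^{1+\kappa}=\infty$, so the Proposition gives the divergence. It remains to bound $\delta_h$ for $h=1/(8E\tau)$.

Given the past, at most $2^{hl}$ words have conditional probability above $2^{-hl}$. Hence (4) gives
$$\delta_h(l)\le P\{N_l\le2hl\}+2^{-hl}.$$
Let $m=\lfloor2hl\rfloor$. If $N_l\le2hl$, then $V_m\ge l$, so either $V_0\ge l/2$ or $\sum_{j\le m}\min\{\tau_j,l\}\ge l/2$. The first event has probability $O(l^{-\gamma})$ by (5). The sum has mean at most $l/4$ and variance $O(l^{2-\gamma})$, so the second event has probability $O(l^{-\gamma})$ by Chebyshev's inequality. ∎

## VI. Extension to Grassberger's Estimator

For $1\le i\le n$, let $\Gamma_i^n$ be the length of the shortest string that starts at $i$ and starts at no other position in $[1,n]$. The next result weakens (DC) to (IDC) in the theorem of Kontoyiannis and Suhov [8].

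**Theorem 4.** *For every source satisfying (IDC),*
$$\frac1{n\log n}\sum_{i=1}^n\Gamma_i^n\to\frac1H\quad\text{a.s.}$$

*Proof:* We use the overlapping match-lengths of Remark 5, for which (8) holds with $K_n\equiv\infty$. If $\Gamma_i^n>n$ for some $i$, then $\Lambda_j^n=n+1$ for some $1\le j\le n$, and (P2) gives $S_{2n,n}\ge n/(4\log n)$. So a.s., for large $n$, all the $\Gamma_i^n$ are at most $n$.

For $l\le n$, group the positions $1,\dots,n$ according to the word of length $l$ that starts there. We have $\Gamma_i^n>l$ exactly when the group of $i$ has at least two members. Every member of a group except the first has $\Lambda_i^n>l$. Thus
$$\#\{1\le i\le n:\Gamma_i^n>l\}\le2\,\#\{1\le i\le n:\Lambda_i^n>l\}.$$
Summing over $l\ge l_0=\lceil(\log n)/H\rceil$ and using (8), we get
$$\sum_{i=1}^n(\Gamma_i^n-l_0)^+\le2\sum_{i=1}^n(\Lambda_i^n-l_0)^+=o(n\log n).$$
This gives the upper bound.

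For the lower bound let $w=\lceil n/\log n\rceil$. Then $\Gamma_i^n\ge\Lambda_i^w$ for $w<i\le n$, and by (3),
$$\sum_{i=1}^n\Gamma_i^n\ \ge\ (nS_{n,w}-wS_{w,w})\log w=(1+o(1))\frac{n\log n}H.\qquad∎$$
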